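# A Short Proof of Asymptotic Normality for the Surrogate Policy Estimator: Application to Change Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Bazzaoui, Jonckheere, Le Merrer and Trédan audit a black-box recommender by fitting a soft-top-$m$ surrogate to its decisions. Their main theorem states that the fitted parameter is asymptotically normal when the features have finite second moments. We give a short, self-contained proof under the same assumptions. We write down the sample mean that should approximate the estimation error, and check that it nearly solves the score equation. By symmetry, this check reduces to dominated convergence for a single trajectory. The proof needs no preliminary consistency theorem and no uniform convergence. The same argument justifies the Wald test for change detection.

## Keywords

Auditing, surrogate models, asymptotic normality, exchangeability.

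## 1 Introduction

An auditor who fits a surrogate to a recommender must be able to tell a real change from sampling noise. Bazzaoui et al. [2] make this possible by showing that their estimator $\hat\theta_N$ is consistent (their Theorem 3) and asymptotically normal (their Theorem 4). We regard the latter as their main theorem, since their test rests on it.

The difficulty is that the score has to be linearized at a random point, which depends on every observation. The law of large numbers does not apply at such a point. The usual remedy is to locate the estimator in a small ball, and then to control an approximation uniformly over that ball.

We avoid both steps. The penalty bounds the distance from any point to $\hat\theta_N$ by the size of the score at that point, so it suffices to evaluate the score at one explicit guess. This guess is a symmetric function of the sample. The $N$ linearization errors therefore have the same law, and only the first needs to be examined.

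Our contributions are the following:

- We prove asymptotic normality from one inequality, (2), and one identity, (4). Besides calculus, we use only dominated convergence, the law of large numbers, the central limit theorem and Slutsky's theorem.
- We obtain almost sure consistency and a finite-sample error bound from the same inequality.
- We show that the plug-in covariance estimator is consistent, as the Wald test requires.

## 2 Previous Work

The proof in [2] is the classical one. It obtains convexity by perturbing the optimality conditions of a transport problem [15]. It then deduces consistency from [12, Theorem 2.7] and expands the score between the target and the estimator. Two steps need an additional argument. The expansion uses a single intermediate point, which need not exist for a vector-valued map [7], and the law of large numbers is applied at that data-dependent point. An integral remainder and a locally uniform law of large numbers repair both. The textbook shortcut through third derivatives [14, Theorem 5.41] does not give the full statement, because their natural bound is cubic in the features.

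The simplest earlier route known to us is the convexity method of Haberman [8], Niemiro [13], and Hjort and Pollard [9]; see also [5]. It gives consistency and normality together. In the form of [9], it rests on two lemmas. One upgrades pointwise convergence of random convex functions to uniform convergence, and the other compares their minimizers.

The closest work is that of Kuchibhotla [10], who compares an M-estimator with one Newton step from the target. Our bound (3) has the same shape as his inequality (11). His bound comes from a fixed point theorem and involves suprema of Hessian ratios, whereas ours involves an average of remainders at one point.

The individual devices below are known. Inequality (2) is standard [11, Lemma 3.5], and applying it at a guessed solution is common in leave-one-out analyses [6]. Reducing an average to one term by symmetry is familiar from algorithmic stability [4]. The logistic formula of Lemma 1 is that of Amos, Koltun and Kolter [1], and the gradient in Lemma 2 is that of a Fenchel–Young loss [3]. Our contribution is to combine these devices so that uniformity is never needed. No result cited in this section is assumed in our proofs.

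## 3 Problem Formulation

We use the setting of [2]. Vectors carry the Euclidean norm and matrices the operator norm.

### 3.1 Black-Box Interaction Model

At each of $T$ steps, a recommender selects $m$ out of $n$ items, where $0<m<n$. A trajectory is $\mathcal T=(\Phi_t,A_t)_{t=1}^T$. The rows of $\Phi_t\in\mathbb R^{n\times d}$ are the item features, and the action $A_t\in\{0,1\}^n$ has exactly $m$ ones.

Throughout, the trajectories $\mathcal T_1,\mathcal T_2,\dots$ are i.i.d. and
$$\mathbb E\|\Phi_t\|^2<\infty\qquad(1\le t\le T).$$
Nothing else is assumed about the recommender or about the dependence within a trajectory.

### 3.2 Surrogate Policy Model

Fix $\varepsilon>0$. For $x\in\mathbb R^n$, consider the objective
$$\sum_i\big(\Gamma_{i1}x_i^2+\Gamma_{i2}(x_i-1)^2\big)+\varepsilon\sum_{i,j}\Gamma_{ij}\log\Gamma_{ij}$$
over nonnegative $n\times2$ matrices $\Gamma$ with row sums $1/n$ and column sums $(n-m)/n$ and $m/n$. The soft-top-$m$ vector $\mathrm{st}_m(x)$ is $n$ times the second column of the minimizer [15].

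For $\theta\in\mathbb R^d$, the surrogate policy is $\pi=\mathrm{st}_m(X_\theta)$, where $X_\theta=\Phi\theta-(\Phi\theta)_1\mathbf 1$. As in [2, Appendix A], the negative log-likelihood of one step is
$$l(\Phi,A,\theta)=-\sum_i\big(A_i\log\pi_i+(1-A_i)\log(1-\pi_i)\big).$$

## 4 Surrogate Policy Estimator

We first bound the derivatives of the loss, then define the estimator, and finally derive its limit law. All proofs are in Appendix A.

### 4.1 Logistic Form of the Surrogate

Let $c=2/\varepsilon$ and $s(z)=1/(1+e^{-z})$.

**Lemma 1.** *For each $x\in\mathbb R^n$ there is a unique $\tau(x)\in\mathbb R$ with $\sum_i s(cx_i+\tau(x))=m$. The function $\tau$ is smooth, and*
$$\mathrm{st}_m(x)_i=s(cx_i+\tau(x)).$$

A common shift of the $x_i$ is absorbed by $\tau$, so $\pi=\mathrm{st}_m(\Phi\theta)$.

**Lemma 2.** *The loss $l$ is smooth in $(\Phi,\theta)$, and its derivatives in $\theta$ satisfy*
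$$\nabla l=c\,\Phi^\top(\pi-A),\qquad 0\preceq\nabla^2l\preceq\varepsilon^{-2}\,\Phi^\top\Phi .$$

### 4.2 Maximum Likelihood Estimator

Fix $\lambda>0$. The penalized loss and the population and empirical criteria are
$$l^\lambda(\mathcal T,\theta)=\sum_{t=1}^T l(\Phi_t,A_t,\theta)+\lambda\|\theta\|^2,$$
$$L^\lambda(\theta)=\mathbb E\,l^\lambda(\mathcal T,\theta),\qquad \hat L^\lambda_N(\theta)=\frac1N\sum_{k=1}^N l^\lambda(\mathcal T_k,\theta).$$
Write $g_k(\theta)=\nabla l^\lambda(\mathcal T_k,\theta)$, and let $\Psi_N=\frac1N\sum_{k=1}^Ng_k$ be the score. By Lemma 2, for every $\theta$,
$$\|g_k(\theta)\|\le c\sqrt n\sum_t\|\Phi_{k,t}\|+2\lambda\|\theta\|,\qquad 2\lambda I_d\preceq\nabla g_k(\theta)\preceq K_kI_d,\tag{1}$$
where $K_k=2\lambda+\varepsilon^{-2}\sum_t\|\Phi_{k,t}\|^2$ is integrable.

**Lemma 3.** *The criteria $L^\lambda$ and $\hat L^\lambda_N$ have unique minimizers $\theta^*$ and $\hat\theta_N$, and $\hat\theta_N$ is measurable. The vector $g_1(\theta^*)$ has mean zero and finite covariance $\Sigma$, and*
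$$H:=\nabla^2L^\lambda(\theta^*)=\mathbb E\,\nabla g_1(\theta^*)\succeq2\lambda I_d .$$
*Moreover, for every sample and every $\theta\in\mathbb R^d$,*
$$2\lambda\,\|\hat\theta_N-\theta\|\le\|\Psi_N(\theta)\|.\tag{2}$$

### 4.3 Asymptotic Normality

We apply (2) at two points. The choice $\theta=\theta^*$ gives a stronger form of Theorem 3 of [2].

**Theorem 1.** *The estimator $\hat\theta_N$ converges to $\theta^*$ almost surely, and for every $N$,*
$$\mathbb E\|\hat\theta_N-\theta^*\|^2\le\frac{\operatorname{tr}\Sigma}{4\lambda^2N}.$$

The limit law does not rely on Theorem 1. It comes from the choice $\theta=\theta^*+\delta_N$, where
$$\delta_N:=-H^{-1}\Psi_N(\theta^*)$$
is a mean of centered i.i.d. vectors. Let $H_N=\frac1N\sum_k\nabla g_k(\theta^*)$, and define the relative linearization errors
$$r_k(u)=\frac{\|g_k(\theta^*+u)-g_k(\theta^*)-\nabla g_k(\theta^*)u\|}{\|u\|},\qquad R_N=\frac1N\sum_{k=1}^Nr_k(\delta_N),$$
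with $r_k(0)=0$. The proof has two steps. First, (2) gives
$$2\lambda\,\|\hat\theta_N-\theta^*-\delta_N\|\le\big(R_N+\|H_N-H\|\big)\,\|\delta_N\|.\tag{3}$$
Second, $\delta_N$ does not depend on the order of the trajectories, so
$$\mathbb E\,R_N=\mathbb E\,r_1(\delta_N),\tag{4}$$
which tends to zero by dominated convergence. This yields Theorem 4 of [2].

**Theorem 2.** *Let $\Sigma=\operatorname{Var}(\nabla l^\lambda(\mathcal T,\theta^*))$, possibly singular, and let $H=\nabla^2L^\lambda(\theta^*)$. Then*
$$\sqrt N\,(\hat\theta_N-\theta^*)\xrightarrow[N\to\infty]{d}\mathcal N\big(0,\,H^{-1}\Sigma H^{-1}\big).$$

## 5 Change Detection Problem

The Wald test of [2] compares the surrogates fitted in two episodes. It takes as given a consistent estimator of $V=H^{-1}\Sigma H^{-1}$. The symmetry behind (4) shows that the plug-in choice works without further moments. Set
$$\hat H=\frac1N\sum_k\nabla g_k(\hat\theta_N),\qquad \hat\Sigma=\frac1N\sum_kg_k(\hat\theta_N)g_k(\hat\theta_N)^\top,\qquad \hat V=\hat H^{-1}\hat\Sigma\hat H^{-1}.$$

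**Theorem 3.** *We have $\hat V\xrightarrow{p}V$. Moreover, consider two independent episodes of $N$ trajectories, indexed by $1$ and $2$, and let $\hat\Delta$ be the difference of their estimators. If $\theta_1^*=\theta_2^*$ and $V_1+V_2$ is invertible, then*
$$W:=N\,\hat\Delta^\top(\hat V_1+\hat V_2)^{-1}\hat\Delta\xrightarrow{d}\chi^2_d .$$

## 6 Discussion

**What is simplified.** Every route needs basic facts about the loss, as in Lemmas 1 and 2, and the classical limit theorems. The table lists what each route needs in addition.

| Route | Locating the estimator | Controlling the remainder |
|---|---|---|
| Classical [2, 12] | Consistency theorem for convex criteria | Locally uniform law of large numbers for the Hessian |
| Convexity [9] | Lemma on nearness of minimizers | Pointwise expansion, then the convexity lemma to make it uniform |
| Deterministic [10] | Banach fixed point theorem | Comparison of Hessians over a ball |
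| This paper | Inequality (2), by Cauchy–Schwarz | Identity (4), by swapping two trajectories |

The passage from (2) to Theorem 2 takes no supremum over parameters and inverts no random matrix. It does not even use continuity of the Hessian, only the Lipschitz bound in (1) and the definition of the derivative at $\theta^*$.

**Limitations of the method.** Inequality (2) relies on the fixed penalty $\lambda>0$, which is part of the estimator in [2]. The convexity method also covers unpenalized and nonsmooth criteria, which our argument does not.

## 7 Conclusion

We proved that the surrogate policy estimator is asymptotically normal under the original second-moment assumption. The penalty reduces the problem to evaluating the score at one explicit point, and symmetry reduces that evaluation to one trajectory. The same two observations give consistency and the null distribution of the change detection test.

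## A Proofs

**Proof of Lemma 1.** The map $\tau\mapsto\sum_is(cx_i+\tau)$ increases from $0$ to $n$ with positive derivative. Hence $\tau(x)$ exists and is unique, and it is smooth by the implicit function theorem. Put $q_i=s(cx_i+\tau(x))$, so that $\log\frac{q_i}{1-q_i}=cx_i+\tau(x)$.

The feasible matrices $\Gamma$ are those with rows $(1-p_i,\,p_i)/n$, where $p\in[0,1]^n$ and $\sum_ip_i=m$. Up to terms independent of $p$, the objective multiplied by $n/\varepsilon$ is
$$\sum_i\big(p_i\log p_i+(1-p_i)\log(1-p_i)-cx_ip_i\big).$$
Because $\sum_ip_i$ is fixed, this differs by a constant from
$$\sum_i\Big(p_i\log\frac{p_i}{q_i}+(1-p_i)\log\frac{1-p_i}{1-q_i}\Big).$$
This sum of relative entropies is nonnegative and vanishes only at the feasible point $p=q$. □

**Proof of Lemma 2.** Smoothness follows from Lemma 1. Let $\phi_i^\top$ be the rows of $\Phi$, and put
$$b(\theta)=\tau(\Phi\theta),\qquad z_i=c\,\phi_i^\top\theta+b(\theta),\qquad v_i=\nabla z_i=c\,\phi_i+\nabla b .$$
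Then $\pi_i=s(z_i)$ and $l=\sum_i\big(\log(1+e^{z_i})-A_iz_i\big)$. Since $\sum_i\pi_i=m=\sum_iA_i$,
$$\nabla l=\sum_i(\pi_i-A_i)v_i=c\sum_i(\pi_i-A_i)\phi_i .$$
Next, $\nabla\pi_i=w_iv_i$ with $w_i=\pi_i(1-\pi_i)\in(0,\frac14]$. Differentiating $\sum_i\pi_i=m$ gives $\sum_iw_iv_i=0$. Together with $c\,\phi_i=v_i-\nabla b$, this yields
$$\nabla^2l=c\sum_iw_i\phi_iv_i^\top=\sum_iw_iv_iv_i^\top=c^2\sum_iw_i\phi_i\phi_i^\top-\Big(\sum_iw_i\Big)\nabla b\,\nabla b^\top .$$
The sum $\sum_iw_iv_iv_i^\top$ is positive semidefinite, and the last expression is at most $\frac{c^2}4\Phi^\top\Phi=\varepsilon^{-2}\Phi^\top\Phi$. □

**Proof of Lemma 3.** At $\theta=0$ every $\pi_i$ equals $m/n$, so $l^\lambda(\mathcal T,0)$ is a constant. By (1), the first two derivatives of $l^\lambda$ are dominated on each ball by an integrable variable. Hence $L^\lambda$ is finite and can be differentiated twice under the expectation.

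Both criteria thus have Hessian at least $2\lambda I_d$ everywhere. Each therefore has a unique minimizer, at which its gradient vanishes. This gives $\mathbb E\,g_1(\theta^*)=0$ and the statement about $H$. The first bound in (1) shows that $\Sigma$ is finite.

Since $\nabla\Psi_N\succeq2\lambda I_d$ and $\Psi_N(\hat\theta_N)=0$,
$$2\lambda\|\theta-\hat\theta_N\|^2\le\big\langle\Psi_N(\theta)-\Psi_N(\hat\theta_N),\,\theta-\hat\theta_N\big\rangle\le\|\Psi_N(\theta)\|\,\|\theta-\hat\theta_N\|,$$
which proves (2).

Finally, let $\theta$ be the minimizer for a fixed sample. As another sample tends to that one, its score at $\theta$ tends to zero. By (2), $\hat\theta_N$ is thus continuous in the data, and hence measurable. □

**Proof of Theorem 1.** By (2), $\|\hat\theta_N-\theta^*\|\le\|\Psi_N(\theta^*)\|/(2\lambda)$. The vector $\Psi_N(\theta^*)$ is a mean of $N$ centered i.i.d. vectors with covariance $\Sigma$. It therefore tends to zero almost surely, and $\mathbb E\|\Psi_N(\theta^*)\|^2=\operatorname{tr}\Sigma/N$. □

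**Proof of Theorem 2.** The strong law of large numbers and the central limit theorem, applied at the fixed point $\theta^*$, give
$$H_N\to H\ \text{ a.s.},\qquad \delta_N\to0\ \text{ a.s.},\qquad \sqrt N\,\delta_N\xrightarrow{d}\mathcal N(0,H^{-1}\Sigma H^{-1}).$$

Since $\Psi_N(\theta^*)=-H\delta_N$,
$$\Psi_N(\theta^*+\delta_N)=\big[\Psi_N(\theta^*+\delta_N)-\Psi_N(\theta^*)-H_N\delta_N\big]+(H_N-H)\delta_N .$$
By the triangle inequality, the bracket has norm at most $R_N\|\delta_N\|$. Applying (2) at $\theta^*+\delta_N$ gives (3).

For $k\le N$, swapping $\mathcal T_1$ and $\mathcal T_k$ changes neither $\delta_N$ nor the law of the sample. So $r_k(\delta_N)$ has the same law as $r_1(\delta_N)$, which gives (4).

By the definition of the derivative, $r_1(u)\to0$ as $u\to0$ for every value of $\mathcal T_1$. Hence $r_1(\delta_N)\to0$ almost surely. By (1), $g_1$ is $K_1$-Lipschitz, so $0\le r_1\le2K_1$. Dominated convergence and (4) now give $\mathbb E\,R_N\to0$, and so $R_N\xrightarrow{p}0$.

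Multiplying (3) by $\sqrt N$, we obtain
$$\sqrt N\,\|\hat\theta_N-\theta^*-\delta_N\|=o_p(1)\,O_p(1)=o_p(1).$$
By Slutsky's theorem, $\sqrt N(\hat\theta_N-\theta^*)$ has the same limit law as $\sqrt N\,\delta_N$. □

**Proof of Theorem 3.** Let $F_k$ stand for either $\nabla g_k$ or $g_kg_k^\top$, and put
$$D_k(\theta)=\|F_k(\theta)-F_k(\theta^*)\|\;\mathbf 1\{\|\theta-\theta^*\|\le1\}.$$
By (1), $D_1$ is bounded by an integrable variable. By continuity of $F_1$ and Theorem 1, $D_1(\hat\theta_N)\to0$ almost surely. The unique minimizer $\hat\theta_N$ is symmetric in the sample, so
$$\mathbb E\,\frac1N\sum_kD_k(\hat\theta_N)=\mathbb E\,D_1(\hat\theta_N)\to0 .$$
The indicator equals one at $\hat\theta_N$ with probability tending to one. The law of large numbers at $\theta^*$ then gives $\frac1N\sum_kF_k(\hat\theta_N)\xrightarrow{p}\mathbb E\,F_1(\theta^*)$. Thus $\hat H\xrightarrow{p}H$ and $\hat\Sigma\xrightarrow{p}\Sigma$, and hence $\hat V\xrightarrow{p}V$.

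If $\theta_1^*=\theta_2^*$, Theorem 2 and independence give $\sqrt N\,\hat\Delta\xrightarrow{d}\mathcal N(0,V_1+V_2)$. The matrix $\hat V_1+\hat V_2$ converges in probability to $V_1+V_2$, so it is invertible with probability tending to one. Slutsky's theorem and continuity of the quadratic form give $W\xrightarrow{d}\chi^2_d$. □
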